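# A Sharp Threshold for Generalized Pagerank Filters on Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We investigate when a learned generalized Pagerank (GPR) can isolate the labels in the spectrum of a sparse graph. We work on the giant component of the symmetric two-class stochastic block model with constant mean degree $d>1$ and edge correlation $\theta\in(-1,1)$, in the large-graph limit. A frequency is *informative* if shrinking bands around it hold a vanishing fraction of the eigenvalues but a nonvanishing fraction of the label energy. For the normalized adjacency matrix of graph convolution networks, we prove that an informative frequency exists if $\theta<-\max(1/2,2/d)$ and that none exists if $\theta>-\max(1/2,2/d)$. In particular, homophilous graphs have none, however strong the communities are. We obtain the corresponding thresholds for a two-parameter family of degree regularizations and self-loop weights. For features of strength $\varepsilon$, the GPR order needed for constant mean-square correlation with the labels jumps at the threshold from $O(\log(1/\varepsilon))$ to at least a power of $1/\varepsilon$. On the hard side, filters with a bounded number of nonzero coefficients fail at every order.

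## 1 Introduction

Many graph convolution networks (GCN) propagate features by a polynomial of the normalized adjacency matrix. APPNP (Klicpera et al., 2019) fixes this polynomial, GPR-GNN (Chien et al., 2021) learns it, and AdaGPR (Wimalawarne and Suzuki, 2021) learns a sparse one at every layer. The motivation for learning it is that the labels should occupy a small part of the spectrum, which an adaptive filter can find.

Whether such a part exists is not settled by generalization bounds. The bound of Wimalawarne and Suzuki (2021) uses the whole eigenvalue spectrum, but it does not say where the labels lie. In dense block models with strong communities, they lie along an isolated eigenvector. At constant degree, rare subgraphs create localized eigenvectors that take over the ends of the spectrum (Krzakala et al., 2013; Kawamoto and Kabashima, 2015).

Localization explains why selecting the leading eigenvectors fails. It does not rule out a learned filter, since the informative eigenvector might survive inside the spectrum, where signed coefficients could select it.

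In this paper, we show that in the symmetric two-class block model no informative frequency lies in the interior of the limiting spectrum. We also compute when one appears outside it. For the GCN normalization this requires strong heterophily. Changing the self-loop weight never produces one on a homophilous graph, whereas a suitable degree regularization does so down to the Kesten–Stigum threshold. The same thresholds separate logarithmic from at least polynomial order for GPR filters with arbitrary real coefficients, when performance is measured by mean-square correlation.

## 2 Review

Let $A$ be the adjacency matrix of a graph and $D$ its degree matrix. The normalized adjacency matrix of Kipf and Welling (2017) is
$$\tilde A=(D+I)^{-1/2}(A+I)(D+I)^{-1/2}.$$
A GPR of order $K$ is $g(\tilde A)$, where $g(t)=\sum_{k<K}\mu_kt^k$. GPR-GNN outputs $g(\tilde A)\sigma(x)$ for a learned node-wise map $\sigma$ of the features $x$. An AdaGPR layer has the form
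$$H^{(l+1)}=\mathrm{ReLU}\Big(\big((1-\alpha)g_l(\tilde A)H^{(l)}+\alpha H^{(0)}\big)\Theta^{(l)}\Big),$$
with a separate filter $g_l$ and weight matrix $\Theta^{(l)}$ at each layer.

In the block model, $N$ nodes have independent uniform labels $y_v\in\{\pm1\}$. Each edge is present independently with probability $d(1+\theta y_vy_w)/N$. The graph is homophilous if $\theta>0$ and heterophilous if $\theta<0$. Communities are detectable from the graph exactly above the Kesten–Stigum threshold $d\theta^2=1$ (Massoulié, 2014; Mossel et al., 2015, 2018).

Kloumann et al. (2017) and P. Li et al. (2019) derived GPR coefficients for block models of growing degree. Chen et al. (2021) observed experimentally that filter-based models on sparse block models are sensitive to the choice of operator. Baranwal (2026) related the value of depth in sparse message passing to the Kesten–Stigum threshold.

The closest work concerns degree regularization (Qin and Rohe, 2013; Le et al., 2015) and the Bethe Hessian $D+(r^2-1)I-rA$ (Saade et al., 2014). Dall'Amico et al. (2021) connected the two and argued, partly heuristically, that $r=1/\theta$ and $r=d\theta$ are the critical values. They also noted that informative eigenvectors tend to mix with their neighbours once they enter the bulk. Coste and Zhu (2021) confirmed the first critical value at growing degree. Mohanty et al. (2024) and Stephan and Zhu (2025) counted the negative eigenvalues of the Bethe Hessian at constant degree, for particular $r$. These results do not exclude an informative frequency inside the bulk, and so do not give a sharp threshold for learned filters.

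Our proofs use ideas from random operators on trees: the cavity recursion (Abou-Chacra et al., 1973), eigenvectors on twin subtrees (Chayes et al., 1986), square-summable Green functions (Simon and Wolff, 1986), and resonances (Aizenman and Warzel, 2013). Absolutely continuous spectrum of unlabelled Galton–Watson trees is studied by Arras and Bordenave (2023) and in arXiv:2612.26946. Our Lemma 3 is a regularity statement in that spirit, and it rests on the Fourier decay theorem of J. Li (2022).

## 3 Proposed Framework

We treat the normalization as a design parameter. For $\tau\ge0$ and $|\gamma|\le\tau$, define
$$S=W^{-1/2}(A+\gamma I)W^{-1/2},\qquad W=D+\tau I .$$
Then $\|S\|\le1$, and $\tau=\gamma=1$ gives $\tilde A$.

Throughout, $d>1$ and $|\theta|<1$ are fixed. We restrict the graph to its largest component, which has $n$ nodes. The *eigenvalue distribution* $\rho$ and the *label spectrum* $\nu$ are the probability measures on $[-1,1]$ whose integrals against every polynomial $g$ are
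$$\rho(g)=\lim_{N\to\infty}\mathbb E\,\tfrac1n\operatorname{tr}g(S),\qquad \nu(g)=\lim_{N\to\infty}\mathbb E\,\tfrac1n\,y^\top g(S)y .$$
These limits exist (Appendix A.1).

**Definition 1.** A real number $\lambda$ is an *informative frequency* if $\nu\{\lambda\}>0$ and $\rho\{\lambda\}=0$.

Equivalently, as $N\to\infty$ and then $\delta\to0$, the band $[\lambda-\delta,\lambda+\delta]$ holds a vanishing fraction of the eigenvalues and a nonvanishing fraction of $\|y\|^2$.

### 3.1 Filtering Weak Features

Let the features be $x=\varepsilon y+\xi$, where $\xi$ is an independent standard Gaussian vector. The correlation of the filtered features with the labels is
$$\mathrm{Cor}_\varepsilon(g):=\lim_{N\to\infty}\frac{|\mathbb E\frac1n y^\top g(S)x|}{\big(\mathbb E\frac1n\|g(S)x\|^2\big)^{1/2}}=\frac{|\nu(g)|}{\sqrt{\nu(g^2)+\varepsilon^{-2}\rho(g^2)}} .\tag{1}$$
After optimal rescaling, the mean squared error is $1-\mathrm{Cor}_\varepsilon(g)^2$. The last expression in (1) also defines the correlation of any bounded Borel filter, with $0/0=0$.

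A filter has *at most $m$ passbands* if, for every $s>0$, the set $\{t\in[-1,1]:|g(t)|>s\}$ is a union of at most $m$ intervals. By Descartes' rule of signs, a GPR with $m$ nonzero coefficients has $O(m)$ passbands, whatever its order and signs. Heat kernels, ideal band-pass filters and rational filters of bounded degree also have boundedly many passbands.

## 4 Theoretical Analysis

Let $r_-\le-1$ and $r_+\ge1$ be the roots of $r^2+\gamma r=1+\tau$, and define
$$\mathcal I=\Big[\frac1{r_-},\frac1{r_+}\Big],\qquad \theta_-=\min\Big(\frac1{r_-},\frac{r_-}d\Big),\qquad \theta_+=\max\Big(\frac1{r_+},\frac{r_+}d\Big).$$

**Theorem 1.** *Let $d>1$, $|\theta|<1$ and $|\gamma|\le\tau$.*

*(a) The support of $\rho$ is $\mathcal I$, and the interior of $\mathcal I$ contains no informative frequency.*

*(b) If $\theta_-<\theta<\theta_+$, then $\nu$ is carried by the interior of $\mathcal I$. Hence there is no informative frequency.*

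*(c) If $\theta>\theta_+$, there is an informative frequency above $\mathcal I$. If $\theta<\theta_-$, there is one below $\mathcal I$.*

For $\tilde A$ the roots are $r_+=1$ and $r_-=-2$, which gives the following.

**Corollary 1.** *Let $d>1$ and $|\theta|<1$. The matrix $\tilde A$ has an informative frequency if $\theta<-\max(1/2,2/d)$, and has none if $\theta>-\max(1/2,2/d)$.*

Table 1 lists other normalizations. A threshold of modulus at least one is never crossed.

| Normalization | $(\tau,\gamma)$ | $\theta_-$ | $\theta_+$ |
|---|---|---|---|
| $D^{-1/2}AD^{-1/2}$ | $(0,0)$ | $-1$ | $1$ |
| GCN | $(1,1)$ | $-\max\big(\frac12,\frac2d\big)$ | $1$ |
| Self-loops of weight $s$ | $(s,s)$ | $-\max\big(\frac1{1+s},\frac{1+s}d\big)$ | $1$ |
| Regularized degrees | $(\tau,0)$ | $-\theta_+$ | $\max\big(\frac1{\sqrt{1+\tau}},\frac{\sqrt{1+\tau}}d\big)$ |
| Tuned regularization | $(d-1,0)$ | $-1/\sqrt d$ | $1/\sqrt d$ |

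*Table 1: Thresholds given by Theorem 1.*

The next theorem translates the thresholds into bounds for learned filters. The coefficients may depend on $d$, $\theta$ and $\varepsilon$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following hold as $\varepsilon\to0$.*

*(a) If $\theta\notin[\theta_-,\theta_+]$, there are GPR filters with real coefficients and order $O(\log(1/\varepsilon))$ whose correlation has a positive limit.*

*(b) If $\theta_-<\theta<\theta_+$, then for each $c>0$ there is $\kappa>0$ such that, for small $\varepsilon$, every GPR with real coefficients and correlation at least $c$ has order at least $\varepsilon^{-\kappa}$.*

*(c) If $\theta_-<\theta<\theta_+$, then for each fixed $m$ the supremum of $\mathrm{Cor}_\varepsilon(g)$ over all filters with at most $m$ passbands tends to zero.*

**Corollary 2.** *Parts (b) and (c) remain true for the GPR-GNN predictor $g(S)\sigma(x)$, uniformly over scalar node-wise maps $\sigma$ with $\mathbb E\,\sigma(x_v)^2<\infty$.*

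The proofs are given in Appendices A and B. Part (b) also covers AdaGPR with identity activations, because $L$ layers of order $K$ then compute one filter of degree at most $L(K-1)$.

The obstruction is not a lack of information. When $d\theta^2>1$, summing the features at one suitable distance $O(\log(1/\varepsilon))$ gives constant correlation, by the second-moment calculation of Kesten and Stigum (1966). On homophilous graphs, polynomials of $\tilde A$ need at least exponentially more propagation steps. Replacing $\tilde A$ by the last row of Table 1 removes this gap.

The main step is Theorem 1(a), which is a form of Fermi's golden rule. An informative frequency gives an eigenfunction on the limiting tree. Because $|\theta|<1$, each edge carries fresh label noise, and the responses of the eigenfunction to this noise must be square summable. This forces the cavity recursion to have a real solution. We show that any such solution resonates so often that a nonzero response has infinite second moment.

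The results have the following limits.

- We do not treat the boundary values $\theta=\theta_\pm$.
- The graph grows before the filter order does. Eigenvectors whose eigenvalues tend to an atom of $\rho$ are therefore not distinguished from that atom.
- We measure mean-square correlation, and make no claim about the accuracy of the sign of the output.
- We do not exclude a singular continuous part of $\nu$. So on the hard side, we do not exclude successful filters that have both unboundedly many passbands and at least polynomial order.

## 5 Conclusions

We determined, apart from the boundary values, when the labels of a sparse symmetric two-class block model have an informative frequency. The GCN normalization has one only under strong heterophily, and no self-loop weight repairs the homophilous case. On the hard side, constant correlation from weak features requires at least polynomial order, whatever the GPR coefficients. The regularization $\tau=d-1$, $\gamma=0$ allows logarithmic order everywhere above the Kesten–Stigum threshold. This suggests that adaptive graph convolution should adapt the normalization as well as the coefficients.

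## A Proof of the Spectral Threshold

### A.1 Preliminaries

Let $T$ be a Galton–Watson tree with Poisson$(d)$ offspring and root $o$. Write $v^-$ for the parent of $v$, $|v|$ for its depth, and $T_v$ for the subtree below and including $v$. The root label is uniform, and each other label agrees with its parent's independently with probability $(1+\theta)/2$. Write $\mathbb E_\infty$ for expectation given that $T$ is infinite.

The labelled giant component converges locally to this conditioned tree (van der Hofstad, 2024). Since $\|S\|\le1$ gives uniform integrability,
$$\rho(g)=\mathbb E_\infty\,g(S)_{oo},\qquad \nu(g)=\mathbb E_\infty\big[y_o\,(g(S)y)_o\big].$$
The conditioned and unconditioned trees both obey the *mass transport principle* (Aldous and Lyons, 2007). It says that, under any isomorphism-invariant rule for sending nonnegative mass between vertices, the root sends and receives the same expected mass.

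Deleting an edge leaves two *branches*. The *top* of a branch is its endpoint of that edge. Degrees in a branch, and hence $W$, still count the deleted edge. A *random branch* is a copy of $T$ with one such extra edge at the root. The Mecke formula states that, for $F\ge0$,
$$\mathbb E\sum_{w\sim o}F(T_w,T\setminus T_w)=d\,\mathbb E\,F(B_1,B_2),\tag{2}$$
where $B_1,B_2$ are independent random branches. It applies in the same way to the children of the top of a random branch. By (2) and mass transport, an almost sure property of a random branch holds almost surely for all branches of $T$.

We use two published theorems.

**Fourier decay** (J. Li, 2022, Theorem 1.5 in the arXiv version). *Consider a compactly supported probability measure on $\mathrm{SL}_2(\mathbb R)$ whose support generates a Zariski dense subgroup. Let $\pi$ be its unique stationary probability measure on $\mathbb R\cup\{\infty\}$. For every smooth compactly supported $\chi:\mathbb R\to[0,1]$, there is $c>0$ with $\int e^{ist}\chi(t)\,\pi(dt)=O(|s|^{-c})$.*

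**Transience** (Lyons, 1990). *Give the edges at depth $j$ of $T$ resistance $R^j$, where $1\le R<d$. Almost surely on survival, the effective conductance from the root to infinity is positive.*

Define
$$M(z)=zW-\gamma I-A,\qquad G(z)=W^{-1/2}(z-S)^{-1}W^{-1/2}.$$
For a branch $B$, let $M_B$ and $S_B$ be the principal submatrices, and define $G^B$ from $S_B$ in the same way. A function $\phi$ has *finite energy* if $\sum_vW_v\phi(v)^2<\infty$. Finite-energy solutions of $M(\lambda)\phi=0$ correspond to eigenvectors $W^{1/2}\phi$ of $S$.

Let $\Gamma_v=G^{T_v}_{vv}$. The Schur complement formula gives
$$\Gamma_v=\frac1{b+\Sigma_v},\qquad \Sigma_v=\sum_{w:\,w^-=v}(z-\Gamma_w),\qquad b=b(z)=(1+\tau)z-\gamma .\tag{3}$$
Without a subscript, $\Gamma$ and $\Sigma$ refer to the top of a random branch. The interior of $\mathcal I$ is $\{\lambda:\lambda b(\lambda)<1\}$.

Conjugating by $(-1)^{|v|}$ shows that $(\gamma,\theta,z)\mapsto(-\gamma,-\theta,-z)$ is a symmetry of the problem. It reverses the signs of $b$ and $\Gamma$ and exchanges the two ends of $\mathcal I$.

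For $r=r_+$ and $\phi$ of finite energy, expanding the squares gives
$$r\,\langle\phi,M(1/r)\phi\rangle=\sum_{v\ne o}\big(r\phi(v)-\phi(v^-)\big)^2+(r^2-1)\phi(o)^2\ge0 .\tag{4}$$
By this and the symmetry, the spectra of $S$ and of every $S_B$ lie in $\mathcal I$.

### A.2 The Eigenvalue Distribution

Fix $\lambda$. Call a finite branch *admissible* if no denominator in (3) vanishes in it at $z=\lambda$. A *forest* is a finite family of admissible branches, and its *value* is $\sum_i(\lambda-\Gamma_i)$.

**Lemma 1.** *If $\lambda$ is interior to $\mathcal I$ and $b(\lambda)\ne0$, the values of forests are dense in $\mathbb R$.*

*Proof.* By symmetry assume $b>0$. A leaf has value $a=\lambda-1/b<0$. For large $j$, a vertex with $j$ leaves as children has value $a_j=\lambda-1/(b+ja)$, and these values decrease strictly to $\lambda$.

We claim that some value is positive. If $\lambda\ge0$, then $a_j>0$. If $\lambda<0$, take $a_j\in(\lambda,0)$ and let $k$ be the first integer with $b+ka_j<0$. Then $b+ka_j\ge a_j>-1>1/\lambda$. A vertex with $k$ such stars as children therefore has $\Gamma=1/(b+ka_j)<\lambda$, and its value is positive.

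The closure of the set of values is a closed additive semigroup with elements of both signs. By Dirichlet approximation it contains the negative of each of its elements, so it is a group. It has the accumulation point $\lambda$, so it is $\mathbb R$. ∎

We next record the twin construction. Let $F$ be a finite branch and $\lambda'$ an eigenvalue of $S_F$. Then
$$\rho\{\lambda'\}\ge c_d\,\mathbb P(B_1\cong F)^2,\tag{5}$$
where $c_d>0$ depends only on $d$.

To see this, call a vertex *special* if its removal leaves exactly two copies of $F$ and one infinite branch. An eigenvector of $S_F$, placed with opposite signs on the two copies, is an eigenvector of $S$. Different special vertices give disjoint supports, because two finite branches of an infinite tree are disjoint or nested. Let each special vertex choose such a unit eigenvector $\phi$, randomizing over isomorphisms, and send mass $\phi(v)^2$ to each $v$. The root receives at most $\mathbf 1_{\{\lambda'\}}(S)_{oo}$. Mass transport gives (5).

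**Lemma 2.** *Let $U$ be a compact subset of the interior of $\mathcal I$ on which $b\ne0$. There is $C$ such that $\rho([\lambda-\delta,\lambda+\delta])\ge\delta^C$ for all $\lambda\in U$ and $0<\delta\le1/2$.*

*Proof.* By compactness it suffices to work near one point. To a forest of value $s$ assign $X=b+\lambda+s$, and put
$$f_X(t)=\frac1{X-t}.$$
A vertex whose children are this forest and one further branch with $\Gamma=t$ has $\Gamma=f_X(t)$. Without the further branch it has $\Gamma=f_X(\lambda)$.

By Lemma 1 and continuity, we can fix finitely many forests with two properties throughout a neighbourhood of the given point. One forest has $X_0\in[1/4,1/3]$. The others give a subset of $[3,5]$ that meets every subinterval of length $1/12$.

For $X\in[3,5]$, the map $f_X$ sends $[-1,1]$ into itself with Lipschitz constant at most $1/4$. Every $t\in[1/4,1/3]$ equals $f_X(t')$ for an available $X$ with $t'=X-1/t\in[1/4,1/3]$. Iterating from $t=X_0$ gives $X_1,\dots,X_k$ with
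$$|X_0-f_{X_1}\circ\dots\circ f_{X_k}(\lambda)|\le2\cdot4^{-k}.$$

Let $F$ be a path whose vertices carry the forests for $X_0,\dots,X_k$, starting at the top. The left side above is $|1/\Gamma|$ at the top of $F$. Since $|\Gamma|\le1/\operatorname{dist}(\lambda,\operatorname{spec}S_F)$, the matrix $S_F$ has an eigenvalue within $2\cdot4^{-k}$ of $\lambda$. The branch $F$ has $O(k)$ vertices of bounded degree, so its probability is at least $e^{-O(k)}$. Apply (5) with $k$ of order $\log(1/\delta)$. ∎

Since $b$ has only one zero, Lemma 2 and (4) show that $\operatorname{supp}\rho=\mathcal I$.

### A.3 Resonances of Real Solutions

**Lemma 3.** *Let $\lambda$ be interior to $\mathcal I$. Suppose that a finite real number $\Gamma$ is assigned measurably to almost every branch, so that (3) holds at $z=\lambda$. Then, near each real point, the law of $\Sigma$ dominates a positive multiple of Lebesgue measure.*

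*Proof.* Leaves have positive probability, so $b\ne0$. Let $\mu$ be the law of $\Gamma$, and put $X=b+\lambda+\Sigma$. The variable $X$ has atoms at $b+\lambda$ and $b+2\lambda-1/b$, which are distinct because $\lambda b\neq1$. Choose $R$ so that $[-R,R]$ contains both atoms and
$$p:=\mathbb P(|X|\le R)>1/d .$$

Let $P$ be the Markov kernel on $\mathbb R\cup\{\infty\}$ that applies $f_X$, with $X$ conditioned on $|X|\le R$. The map $f_X$ is given by the matrix
$$g_X=\begin{pmatrix}0&1\\-1&X\end{pmatrix}.$$
For $X\ne X'$, the matrices $g_X^{-1}g_{X'}$ and $g_Xg_{X'}^{-1}$ are nontrivial upper and lower unipotents. They generate a Zariski dense subgroup, so the Fourier decay theorem applies to the stationary measure $\pi$ of $P$.

We claim that $\pi\ll\mu$. For a descending path $v_0,\dots,v_k$ from the top of a random branch, put
$$X_j=b+\lambda+\sum_{w^-=v_j,\ w\ne v_{j+1}}(\lambda-\Gamma_w),\qquad 0\le j<k .$$
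Then $\Gamma_{v_j}=f_{X_j}(\Gamma_{v_{j+1}})$. Let $Z_k$ count the paths on which all $|X_j|\le R$. Applying the Mecke formula $k$ times gives, for continuous $\varphi$ on $\mathbb R\cup\{\infty\}$,
$$\mathbb E[Z_k\varphi(\Gamma)]=(dp)^k\int\varphi\,d(\mu P^k).$$

To bound $\mathbb EZ_k^2$, sort pairs of paths by their last common vertex $v_j$, and drop the two conditions at that vertex. The remaining conditions involve disjoint subtrees. Since $dp>1$,
$$\mathbb EZ_k^2\le(dp)^k+\sum_{j<k}(dp)^j\,d^2\,(dp)^{2(k-j-1)}\le C^2(dp)^{2k}.$$
Cauchy–Schwarz now gives
$$\Big|\int\varphi\,d(\mu P^k)\Big|\le C\|\varphi\|_{L^2(\mu)}\qquad\text{for all }k .$$
Every weak limit of the Cesàro averages of $\mu P^k$ is stationary, and so equals $\pi$. Hence $\pi$ satisfies the same inequality, which proves the claim.

Choose a smooth cutoff $\chi$ with $\chi\pi\ne0$. By Fourier decay, some convolution power $(\chi\pi)^{*m}$ has an integrable Fourier transform, and hence a density. As $(\chi\pi)^{*m}\ll\mu^{*m}$, the measure $\mu^{*m}$ dominates a nonzero measure with bounded density. The convolution square of this density is continuous. Thus $\mu^{*2m}$ dominates a positive multiple of Lebesgue measure on some interval.

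Finally, let $s$ be the value of a forest. The law of $\Sigma$ dominates a positive multiple of the law of $s+\sum_{i\le2m}(\lambda-\Gamma_i)$, where the $\Gamma_i$ are independent with law $\mu$. These shifts $s$ are dense by Lemma 1. ∎

### A.4 No Informative Frequency in the Interior

Let $\mathcal H$ be the $L^2$ space of the rooted labelled tree under $\mathbb E_\infty$. An element of $\mathcal H$ defines a function on the vertices by moving the root. By mass transport, $S$ acts on $\mathcal H$ as a self-adjoint contraction. The spectral measure of $Y=y_o$ is $\nu$.

Fix a real $\lambda$ with $\rho\{\lambda\}=0$. By mass transport, almost surely on an infinite tree, $M(\lambda)\phi=0$ has no nonzero solution of finite energy. Define
$$\psi=W^{-1/2}\mathbf 1_{\{\lambda\}}(S)Y,\qquad u_z=W^{-1/2}(z-S)^{-1}Y .$$
Then $M(\lambda)\psi=0$ at every vertex, and $i\eta\,u_{\lambda+i\eta}\to\psi$ in $\mathcal H$ as $\eta\downarrow0$. Moreover,
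$$\nu\{\lambda\}=\mathbb E_\infty\big[\sqrt{W_o}\,y_o\psi(o)\big].$$

Given $T$, the variables $\omega_w=y_w-\theta y_{w^-}$, for $w\ne o$, are orthogonal and have variance $1-\theta^2$. Define the *responses*
$$\beta_w(v)=\frac{\mathbb E[\psi(v)\,\omega_w\mid T]}{1-\theta^2}.$$
Each satisfies $M(\lambda)\beta_w=0$. The same definition makes sense for any oriented edge.

Let each vertex $v$ send mass $W_v\beta(v)^2$ to the tail of each edge pointing away from $v$, where $\beta$ is the response to that edge. Mass transport and Bessel's inequality give
$$\mathbb E_\infty\sum_{w\sim o}\ \sum_{v\notin T_w}W_v\beta_w(v)^2=\mathbb E_\infty\sum_{w\ne o}W_o\beta_w(o)^2\le\frac1{1-\theta^2}.\tag{6}$$
So, almost surely, every $\beta_w$ has finite energy on $T\setminus T_w$.

Define $u_{z,w}=\mathbb E[u_z(o)\omega_w\mid T]/(1-\theta^2)$. For $|z|>1$, the Neumann series for $u_z$ converges absolutely, because the rows of $W^{-1}(A+\gamma I)$ have $\ell^1$ norm at most one. Therefore
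$$u_{z,w}=\sum_{v\in T_w}\theta^{|v|-|w|}\sqrt{W_v}\,G_{ov}.$$
It follows that, for every $k\geq1$,
$$\mathbb E[y_ou_z(o)\mid T]=\sum_{|v|<k}\theta^{|v|}\sqrt{W_v}\,G_{ov}+\theta^k\sum_{|w|=k}u_{z,w}.\tag{7}$$
For $w\sim o$ and $v\in T_w$ we have $G_{ov}=G_{oo}G^{T_w}_{wv}$, so also
$$u_{z,w}=G_{oo}\,h_w(z),\qquad h_w(z)=\sum_{v\in T_w}\theta^{|v|-|w|}\sqrt{W_v}\,G^{T_w}_{wv}.\tag{8}$$

An $L^2$-valued holomorphic function has a version with holomorphic paths. Hence (7) holds throughout the upper half-plane. There $G_{oo}\ne0$, so $u_{z,w}/G_{oo}$ continues $h_w$ analytically. By uniqueness of continuation, $h_w(z)$ still depends only on $T_w$.

Since $\lambda$ is not an eigenvalue of $S$ on $\ell^2(T)$, we have $i\eta\,G_{ov}(\lambda+i\eta)\to0$. Multiplying (7) by $i\eta$ and passing to the limit in probability gives
$$\mathbb E[y_o\psi(o)\mid T]=\theta^k\sum_{|w|=k}\beta_w(o)\qquad\text{for all }k\ge1 .\tag{9}$$

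**Lemma 4.** *Let $\rho\{\lambda\}=0$. If almost surely $\beta_w(o)=0$ whenever $T\setminus T_w$ is infinite, then $\nu\{\lambda\}=0$.*

*Proof.* Almost every infinite tree has a level $k$ containing two vertices with infinite subtrees. Every term of (9) vanishes at that level. ∎

**Proposition 1.** *If $\lambda$ is interior to $\mathcal I$ and $\rho\{\lambda\}=0$, then $\nu\{\lambda\}=0$.*

*Proof.* **Step 1: branches have no kernel.** Suppose that, with positive probability, $M_B(\lambda)\phi=0$ has a nonzero finite-energy solution on a random branch. Restrict it to the subtree below a vertex of least depth in its support. This shows that, with positive probability, a random branch has such a solution with value one at the top.

With positive probability the root of $T$ then has exactly three children, two with such branches and one with an infinite branch. The difference of the two solutions solves $M(\lambda)\phi=0$ on the infinite tree $T$. This contradicts $\rho\{\lambda\}=0$.

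**Step 2: a dichotomy.** Call a branch *regular* if $M_B(\lambda)\phi=\delta_{\rm top}$ has a finite-energy solution. We show that a branch is regular exactly when all its child branches are.

Let $\phi$ be such a solution. On a child branch with top $w$, it satisfies the same equation with right side $\phi({\rm top})\delta_w$. If $\phi({\rm top})=0$, Step 1 forces $\phi=0$, which is impossible. So all child branches are regular.

Conversely, join solutions on the child branches by putting the value one at the top. The resulting $\phi$ satisfies $M_B(\lambda)\phi=c\,\delta_{\rm top}$ for some $c$, and $c\ne0$ by Step 1.

This calculation also shows that $\Gamma:=\phi({\rm top})$, for the solution with right side $\delta_{\rm top}$, satisfies (3) at $\lambda$. By Step 1, $(\lambda+i\eta-S_B)^{-1}(\lambda-S_B)$ converges strongly to the identity. Hence $\Gamma(\lambda+i\eta)\to\Gamma$ on regular branches.

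The probability $q$ of being regular satisfies $q=e^{d(q-1)}$, so it is either the extinction probability or one. Finite branches are regular by Step 1. Thus, almost surely, either only the finite branches are regular or all branches are.

**Step 3: only finite branches are regular.** Suppose that $B=T\setminus T_w$ is infinite. The restriction of $\beta_w$ to $B$ has finite energy and satisfies
$$M_B(\lambda)\beta_w=\beta_w(w)\,\delta_{w^-}.$$
Since $B$ is not regular, $\beta_w(w)=0$. Step 1 then gives $\beta_w=0$ on $B$, and Lemma 4 applies.

**Step 4: all branches are regular.** For $w\sim o$, write $B_1=T_w$ and $B_2=T\setminus T_w$. By the Schur complement formula,
$$\frac1{G_{oo}(\lambda+i\eta)}\longrightarrow\Delta:=b+\Sigma(B_2)-\Gamma(B_1).$$
On an infinite tree $\Delta\ne0$. Otherwise, joining the solutions on the child branches of $o$ would give an eigenvector.

By (8), $i\eta\,h_w(\lambda+i\eta)$ converges in probability to $\Delta\beta_w(o)$. This limit is therefore a function $H(B_1)$ of $B_1$ alone. Equations (2) and (6) give
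$$\mathbb E\left[\frac{H(B_1)^2}{\big(b+\Sigma(B_2)-\Gamma(B_1)\big)^2}\,;\ B_2\text{ infinite}\right]<\infty .$$

Lemma 3 applies. Finite branches contribute only atoms to the law of $\Sigma$, so the lemma shows that, for every real $s$,
$$\mathbb E\big[(\Sigma(B_2)-s)^{-2};\,B_2\text{ infinite}\big]=\infty .$$
Since $B_1$ and $B_2$ are independent, $H=0$ almost surely. Thus $\beta_w(o)=0$ for all $w\sim o$, and (9) with $k=1$ gives $\nu\{\lambda\}=0$. ∎

This completes the proof of Theorem 1(a).

### A.5 The Edges and the Exterior

By symmetry it suffices to treat the upper edge. Write $r=r_+$ and $\lambda_+=1/r$, so that $b(\lambda_+)=r$. We show that $\nu([\lambda_+,\infty))=0$ if $\theta<\theta_+$, and that $\nu$ has an atom above $\lambda_+$ if $\theta>\theta_+$.

Define $\bar\rho$ and $\bar\nu$ like $\rho$ and $\nu$, but with unconditioned expectation over the trees that have at least one edge. Finite trees put no mass outside $\mathcal I$. Hence $\bar\nu$ dominates a positive multiple of $\nu$, with equality outside $\mathcal I$.

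**Step 1: a transfer matrix.** Let $\operatorname{Re}z=\lambda>\lambda_+$. Truncate a branch by setting $\Gamma=0$ at depth $k$. The truncated resolvents converge strongly as $k\to\infty$. Induction in (3) therefore gives
$$\operatorname{Re}\Sigma\ge0,\qquad|\Gamma|\le1/b(\lambda)<1/r .$$
It also shows that, on the real ray, $\Gamma$ is positive and decreasing. The variable $X=b+z+\Sigma$ satisfies $\operatorname{Re}X\ge b(\lambda)+\lambda>2$.

For $j,k\ge0$ define
$$Q_{jk}(z)=d\binom{j+k}j\,\mathbb E\,X^{-j-k-1},\qquad a_j(z)=\mathbb E\big[\sqrt{W_{\rm top}}\;\Gamma^{j+1}\big].$$
The entries of $Q$ and $a$ are absolutely summable, locally uniformly in $z$. So $Q$ is a holomorphic family of compact operators on $\ell^2$. For real $z$ its entries are positive and decreasing. It is then also positive semidefinite, because $\binom{j+k}j=\sum_l\binom jl\binom kl$.

For large real $z$, the series (8) satisfies
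$$h_v=\Gamma_v\Big(\sqrt{W_v}+\theta\sum_{w^-=v}h_w\Big).$$
Put $\Phi_j=\mathbb E[h\,\Gamma^j]$. The Mecke formula and the expansion
$$(X-t)^{-j-1}=\sum_{k\ge0}\binom{j+k}jX^{-j-k-1}t^k\tag{10}$$
give $\Phi=a+\theta Q\Phi$. Use (2), (7) with $k=1$, and (8), with subscripts $1,2$ for the two independent branches:
$$\int\frac{(\bar\nu-\bar\rho)(dt)}{z-t}=\theta d\;\mathbb E\,\frac{\sqrt{W_2}\,\Gamma_2\,h_1}{1-\Gamma_1\Gamma_2}=\theta d\;a^\top(I-\theta Q)^{-1}a .\tag{11}$$
By the analytic Fredholm theorem, the right side is meromorphic on $\operatorname{Re}z>\lambda_+$. The identity therefore extends to this half-plane with $[-1,1]$ removed.

**Step 2: the norm at the edge.** Let $\Gamma$, $X$ and $Q$ now denote their monotone limits as $\lambda\downarrow\lambda_+$. By monotone convergence, $\|Q(\lambda)\|\uparrow\|Q\|$. We claim that
$$\|Q\|\le\min(r,d/r)=1/\theta_+,\qquad\text{with equality if }r>1 .\tag{12}$$

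Put $\zeta=1/r-\Gamma\ge0$. Equation (3) becomes
$$\Sigma_v=\sum_{w^-=v}\zeta_w,\qquad \zeta_v=\frac{\Sigma_v}{r(r+\Sigma_v)}=\frac{\Gamma_v\Sigma_v}r .\tag{13}$$

Suppose that $d\le r^2$. Then $\mathbb E\zeta\le(d/r^2)\mathbb E\zeta$, and the inequality is strict unless $\zeta=0$ almost surely. So $\zeta=0$ and $X=r+1/r$. By (10), the vector $e_j=r^{-j}$ satisfies $Qe=(d/r)e$.

Suppose that $d>r^2$. Equation (13) can be written as $1/\zeta_v=r+r^2/\Sigma_v$. This is the series–parallel law when the edge above each vertex of depth $j$ has resistance $r^{2j+1}$. The truncated values $1/r-\Gamma^{(k)}(\lambda_+)$ are therefore the effective conductances to depth $k$. Since $\Gamma^{(k)}(\lambda)\le\Gamma^{(k)}(\lambda_+)$ for $\lambda>\lambda_+$, the variable $\zeta$ is at least the conductance to infinity. By the transience theorem, $\zeta>0$ with positive probability. Thus $e_j=\mathbb E[\zeta\Gamma^j]$ is positive, and (10), (13) and the Mecke formula give $Qe=re$.

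In both cases the symmetric nonnegative matrix $Q$ has a positive eigenvector with eigenvalue $\min(r,d/r)$. The Schur test gives the inequality in (12). If $r>1$, then $e\in\ell^2$, which gives equality.

**Step 3: $\theta<\theta_+$.** By (12) and positive semidefiniteness, there is $c>0$ with $I-\theta Q(\lambda)\succeq cI$ for all $\lambda>\lambda_+$. So (11) has no pole on this ray. Since $\bar\rho$ has no mass there, Stieltjes inversion gives $\bar\nu((\lambda_+,\infty))=0$. It remains to exclude an atom at $\lambda_+$.

If $r>1$, then $\|a(\lambda)\|$ stays bounded as $\lambda\downarrow\lambda_+$, and so does (11). Hence $\bar\nu\{\lambda_+\}=\bar\rho\{\lambda_+\}$. This is zero, because the form (4) vanishes only at $\phi=0$.

If $r=1$, then $M(1)=D-A$, and (4) vanishes only on constants. A nonzero constant has infinite energy on an infinite tree, so $\rho\{1\}=0$. For the function $\psi$ of Section A.4 at $\lambda=1$, mass transport gives
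$$\mathbb E_\infty\sum_{v\sim o}(\psi(v)-\psi(o))^2=2\,\mathbb E_\infty\big[\psi(o)\,(M(1)\psi)(o)\big]=0 .$$
So $\psi$, and hence each $\beta_w$, is constant on the tree. By (6), $\beta_w=0$ whenever $T\setminus T_w$ is infinite. Lemma 4 gives $\nu\{1\}=0$.

**Step 4: $\theta>\theta_+$.** Here $r>1$, because $\theta<1$. By (12), there is a largest $\lambda_*>\lambda_+$ with $\theta\|Q(\lambda_*)\|=1$. Let $e\ge0$ be a unit top eigenvector of $Q(\lambda_*)$. The entries of $a$ are positive, so as $\lambda\downarrow\lambda_*$,
$$a^\top(I-\theta Q(\lambda))^{-1}a\ge\frac{(a^\top e)^2}{e^\top(I-\theta Q(\lambda))e}\longrightarrow\infty .$$
Thus (11) has a pole at $\lambda_*$. Since $\bar\rho$ has no mass near $\lambda_*$, this point is an atom of $\bar\nu$, and hence of $\nu$.

Together with the symmetric statements at the lower edge, this proves Theorem 1(b) and (c). ∎

## B Proofs of the Filter Bounds

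*Proof of Theorem 2.* **(a)** Let $\lambda_*\notin\mathcal I$ be an atom of $\nu$, and take
$$g(t)=\big(1-(t-\lambda_*)^2/4\big)^k .$$
As $k\to\infty$, both $\nu(g)$ and $\nu(g^2)$ tend to $\nu\{\lambda_*\}$. Also $\rho(g^2)\le e^{-ck}$ for some $c>0$. With $k=\lceil(3/c)\log(1/\varepsilon)\rceil$, formula (1) gives $\mathrm{Cor}_\varepsilon(g)\to\sqrt{\nu\{\lambda_*\}}$.

For the other two parts, scale $g$ so that the last denominator in (1) equals one. Then
$$\mathrm{Cor}_\varepsilon(g)=|\nu(g)|,\qquad\nu(g^2)\le1,\qquad\rho(g^2)\le\varepsilon^2 .$$

**(b)** Let $\lambda_0=\gamma/(1+\tau)$ be the zero of $b$. It is an atom of $\rho$, by (5) applied to a leaf. By Theorem 1(b), there is a finite union $U$ of nondegenerate compact intervals, lying in the interior of $\mathcal I$ and avoiding $\lambda_0$, such that
$$\nu(U\cup\{\lambda_0\})\ge1-c^2/4 .$$

Let $g$ have order $K$. By Markov's inequality for polynomials, $|g|\ge\frac12\max_U|g|$ on a subinterval of $U$ of length at least $c_UK^{-2}$. Lemma 2 and the atom at $\lambda_0$ give
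$$\max_{U\cup\{\lambda_0\}}|g|\le CK^C\varepsilon .$$
By Cauchy–Schwarz, the complement of this set contributes at most $c/2$ to $|\nu(g)|$. So correlation at least $c$ implies $CK^C\varepsilon\ge c/2$, which proves the claim.

**(c)** Let $\Omega(\delta)$ be the supremum of $\nu(J)$ over intervals $J\subset\mathcal I$ with $\rho(J)\le\delta$. We claim that $\Omega(\delta)\to0$ as $\delta\to0$.

Otherwise there are intervals $J_k$ with $\rho(J_k)\to0$ and $\nu(J_k)\ge c>0$. Since $\rho$ has full support in $\mathcal I$, a subsequence shrinks to a point $\lambda$. Then $\nu(J_k\setminus\{\lambda\})\to0$. Hence $\lambda\in J_k$ eventually, $\nu\{\lambda\}\ge c$ and $\rho\{\lambda\}=0$. This contradicts Theorem 1(b).

The set $\{t\in\mathcal I:|g(t)|>\sqrt\varepsilon\}$ has $\rho$-measure at most $\varepsilon$ and is a union of at most $m$ intervals. By Cauchy–Schwarz,
$$\mathrm{Cor}_\varepsilon(g)\le\sqrt\varepsilon+\sqrt{m\,\Omega(\varepsilon)}\longrightarrow0 .\qquad∎$$

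*Proof of Corollary 2.* Write $\sigma(x_v)=c_0+c_1y_v+\xi'_v$, where the $\xi'_v$ are independent and centered given the graph and the labels. Put $s^2=\mathbb E(\xi_v')^2$. Since $\mathbb E[y_v\mid x_v]=\tanh(\varepsilon x_v)$, Cauchy–Schwarz gives
$$c_1^2\le\varepsilon^2(1+\varepsilon^2)(c_1^2+s^2).$$
Thus $|c_1|\le2\varepsilon s$ for $\varepsilon\le1/2$.

The joint law of the graph and the labels is invariant under $y\mapsto-y$, so all terms odd in $y$ have mean zero. The numerator of the correlation is therefore $|c_1\nu(g)|$, and its squared denominator is at least $c_1^2\nu(g^2)+s^2\rho(g^2)$. The correlation is at most $\mathrm{Cor}_{2\varepsilon}(g)$, and Theorem 2 applies. ∎
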